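# The Optimal Number of Independence Tests for Learning Causal Structure from Overlapping Variable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that causal structures have been learned separately for overlapping sets of variables, and that we now want the structure of their union. Danks's SLPR algorithm uses the earlier results to save conditional independence tests, and he asked whether one can do better. We determine the optimal worst-case number of further tests, up to an absolute constant. For two sets with $x$ and $y\le x$ unshared variables, $n$ variables in all, and a generating graph of degree at most $k$, it is $\Theta(xy+k2^k\min\{ky,n\})$. For fixed $k$ this is $\Theta(xy)$, however many variables are shared, whereas the SLPR bound is of order $xy\,n^k$. The upper bound is attained by a deterministic algorithm, and the lower bound holds even for randomized ones. Both extend to any number of datasets that consist of a common core and disjoint modules.

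## 1 The "Price of Integration" Problem

Large studies are often analyzed in parts. A survey may ask a core set of questions every year, together with a module that changes, and a causal model may be learned from each year's data. If joint data later become available, we would like to pay only for what the earlier analyses left open.

More formally, let $V=S_1\cup\dots\cup S_r$ be a set of $n$ variables, with $r\ge2$ and *core* $M=\bigcap_i S_i$. We assume that the *modules* $S_i\setminus M$ are nonempty and pairwise disjoint. This holds for any two sets of which neither contains the other. The data come from a causal graph on $V$ in which each variable has at most $k$ neighbors. We ask two questions:

1. Given the structure learned over each $S_i$, how many further independence tests suffice to learn the structure over $V$?
2. How many are necessary?

Danks [1] raised this problem for two sets, with modules of sizes $x$ and $y$. He proved that a single independence can remove many edges, and built the SLPR algorithm on that theorem. His worst-case bound for SLPR is
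$$xy\sum_{i=0}^{k}\binom{n-2}{i}$$
plus a term for rechecking old edges. He showed that this improves on the bound for the PC algorithm [13], and left optimality open.

We show that the two questions have the same answer. Call a pair of variables *split* if no $S_i$ contains both. Let $p$ be the number of split pairs, and let $y=n-\max_i|S_i|$. Theorem 2 (Section 4.2) states that the optimal number of tests is
$$\Theta\big(p+k2^k\min\{ky,n\}\big),\tag{1}$$
with constants independent of all parameters. For two sets, $p=xy$. For example, if two ten-variable modules share a huge core, then the cost of integration is bounded in terms of $k$ alone.

Later work on overlapping sets has mostly considered what can be inferred without joint data [9,14,15]. The closest bounds on tests concern learning from scratch. The MARVEL algorithm of Mokhtarian et al. uses $O(n^2+nd^22^d)$ tests for in-degree $d$, and they prove a lower bound of $\Omega(n^2+nd2^d)$ [7,8]. Franquesa Monés, Zhang and Uhler use $n^{O(\omega)}$ tests, where $\omega\le k+1$ is the size of the largest undirected clique in the pattern [2]. Neither method uses earlier results. For graphs of degree $k$, (1) replaces MARVEL's $n^2$ by $p$, and its $nk^22^k$ by $\min\{y,n/k\}\,k^22^k$. We borrow several ideas from MARVEL, and identify them where they are used.

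## 2 Bayesian Networks

### 2.1 The Formalism

Let $G$ be a directed acyclic graph (DAG) on $V$ of degree at most $k$. As in [1], we assume causal sufficiency for $V$, and a distribution that is Markov and faithful to $G$. Every DAG has such a distribution [6]. We write $T+v$ and $T-v$ for adding and removing one element. Every vertex is its own ancestor, and a *sink* is a vertex with no children.

The *family* of a vertex consists of the vertex and its parents. The *moral graph* of a DAG joins any two vertices that lie in a common family. The moral graph $H$ of $G$ has degree at most $\Delta=k^2$. We write $N_G[L]$ and $N_H[L]$ for the set $L$ together with its neighbors in the respective graph.

A *walk* may repeat vertices and edges. An interior occurrence of a vertex is a *collider* if both adjoining edges point into it. A walk is *$T$-open* if all its colliders are in $T$ and all its other interior occurrences are outside $T$. For distinct $a,b\notin T$, each of the following is equivalent to the independence $a\perp b\mid T$:

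- **Moral criterion** [3]. $T$ separates $a$ from $b$ in the moral graph of the subgraph induced by the ancestors of $T\cup\{a,b\}$.
- **Walk criterion** [12]. No $T$-open walk joins $a$ and $b$.

In particular, $a$ and $b$ are adjacent in $H$ exactly when they are dependent given all other variables [10]. We call this the *$H$-test* of the pair.

### 2.2 Learning with Prior Results

The inputs are the patterns (equivalence classes of graphs) over $S_1,\dots,S_r$. A marginal distribution need not be faithful to a DAG, so in general these are partial ancestral graphs [17]. We use only two of their properties. Every independence relation within $S_i$ can be read off its pattern in polynomial time. Also, two variables are adjacent in the pattern exactly when no subset of the other variables of $S_i$ separates them.

A *test* asks whether $a\perp b\mid T$, for single variables $a,b$ and any set $T$. It is *free* if its variables all lie in one $S_i$. Otherwise it is *new*, and is answered by an exact oracle. The goal is to output the pattern of $G$ using few new tests. Answers are stored, so no test is counted twice.

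Let $A$ be a largest $S_i$. Put $X=A\setminus M$ and $Y=V\setminus A$, with sizes $x$ and $y$. Every new test involves a member of $Y$. Each module inside $Y$ has at most $\min\{x,y\}$ members, so each member of $Y$ is in at least $\max\{x,y\}$ split pairs. Hence
$$y(x+y)\le 4p.\tag{2}$$

## 3 Integrating the Overlapping Patterns

In this section we find the moral graph $H$. For all upper bounds we round $k$ up to a multiple of six, which changes (1) by at most a constant factor.

### 3.1 Edge Removal Rules

For $b\notin T$, let $R(b,T)$ be the set of endpoints of $T$-open walks from $b$, including $b$ itself. A walk can be stopped at its first visit to its endpoint. So for $u\ne b$, we have $u\in R(b,T)$ exactly when $b$ and $u$ are dependent given $T-u$. Thus one test decides membership.

**Theorem 1.** *Let $R=R(b,T)$.*

*(a) If $u\in R\setminus T$, then all children of $u$ are in $R$.*

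*(b) If $u\in R\setminus T$ is an ancestor of $T+b$, then all parents of $u$ are in $R$.*

*(c) If $u\in T$ has a parent in $R\setminus T$, then all parents of $u$ are in $R$.*

*(d) $R\subseteq N_H[L]$, where $L$ is the component of $b$ in $H$ with $T$ deleted.*

*Proof.* For (a), extend an open walk from $u$ to the child. For (b), follow a directed path from $u$ until it first meets $T+b$. If it ends at $b$, its reverse is open. Otherwise extend an open walk to $u$ by going down this path and back up. Either walk can be continued to any parent of $u$. For (c), extend the walk from the given parent through the collider $u$. For (d), delete the colliders from an open walk. Consecutive remaining vertices are equal or $H$-adjacent, and only the last can lie in $T$. Q.E.D.

This elementary theorem gives the following rule.

**Edge Removal Rule.** Suppose that $b\perp w\mid T$ and $u\in R(b,T)\setminus T$. Then $u\to w$ is not an edge. If $u$ is an ancestor of $T+b$, then $w\to u$ is not an edge either.

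Theorem 1 of [1] is the case in which $u$ has a directed path to $b$ that avoids $T$. The first clause of our rule needs no orientations, so the input patterns can supply its premise about $u$.

### 3.2 A Small Example

Let $G$ consist of $w\to a'\to a$ and $a\to v_i$ for $i=1,2,3$, with $X=\{a,a'\}$, $Y=\{w\}$ and $M=\{v_1,v_2,v_3\}$. The pattern over $M+w$ is complete, so it excludes no edge. The pattern over $A$ shows that each $v_i$ is in $R(a,\{a'\})$. The one new test $a\perp w\mid a'$ therefore excludes all three edges $v_i\to w$. We next use this observation to avoid testing $Y$ against the whole core.

### 3.3 Locating the Unresolved Variables

Let $B_j$ be the set of vertices within distance $j$ of $Y$ in $H$, so that $|B_j|\le(\Delta+1)^jy$. For $a\in A$ and $w\in Y$, define
$$N_A[a]=R(a,A-a)\cap A,\qquad T_a=A\setminus N_A[a],\qquad C_w=R(w,M)\cap M .$$
These sets are determined by free tests. The set $N_A[a]$ contains the $G$-neighbors of $a$ in $A$, and $C_w$ contains the $G$-neighbors of $w$ in $M$.

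If $a\notin B_1$, then $N_H[a]\subseteq A$, and Theorem 1 gives $R(a,A-a)=N_H[a]$. If $a\in B_1$, then part (d) gives $N_A[a]\subseteq N_H[Y+a]\subseteq B_2$. Hence
$$N_A[a]=N_H[a]\ \text{ if }a\notin B_1,\qquad N_A[a]\subseteq B_{j+1}\ \text{ if }a\in B_j.\tag{3}$$

**Lemma 1.** *With at most $2xy$ new tests, we can find a set $\Gamma$ such that $B_1\subseteq\Gamma\subseteq B_4$.*

*Proof.* For every $a\in X$ and $w\in Y$, test whether $w\in R(a,A-a)$ and whether $w\in R(a,T_a)$. *Flag* $a$ if either set meets $Y$. Call $w$ *quiet* if it lies in $R(a,A-a)$ for no $a\in X$. Let $\Gamma_0$ consist of $Y$ together with:

1. the sets $N_A[a]$ for flagged $a$;
2. the sets $C_w$ for quiet $w$;
3. every $v\in M$ that is adjacent to a member of $Y$ in an input pattern, and lies in $R(a,T_a)\setminus T_a$ for no unflagged $a\in X$.

We first show that $N_G[Y]\subseteq\Gamma_0$. A neighbor of $w\in Y$ in $X$ is flagged. Let $v\in M$ be a child of $w$. If $w$ is quiet, item 2 includes $v$. Otherwise $w\in R(a,A-a)$ for a flagged $a$, and Theorem 1(a) gives $v\in N_A[a]$. Now let $v\in M$ be a parent of $w$. The two are adjacent in an input pattern. Whenever $v\in R(a,T_a)\setminus T_a$, Theorem 1(a) shows that $a$ is flagged. So item 3 includes $v$.

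We next show that $\Gamma_0\subseteq B_3$.

*Item 1.* If $a\in X\setminus B_2$, then $N_A[a]=N_H[a]$ has no $H$-neighbor in $Y$. By Theorem 1(d), $a$ is unflagged. So flagged vertices lie in $B_2$, and (3) applies.

*Item 2.* Let $w$ be quiet. If an $M$-open walk from $w$ met $X$, first at $a$, then its segment up to $a$ would be $(A-a)$-open, which is impossible. So all interior noncolliders of such a walk lie in $Y$, and its endpoint lies in $B_1$.

*Item 3.* Suppose that $v\in M\setminus B_3$ is adjacent to $w\in Y$ in an input pattern. Then the ancestors of $\{v,w\}$ in $M-v$ do not separate them. So the moral graph of the ancestors of $\{v,w\}$ has a path from $v$ to $w$ with no interior vertex in $M$. Its second vertex $a$ is outside $B_2$. Thus $a\in X$, $a$ is unflagged, and $N_A[a]=N_H[a]$ contains $v$ and avoids $B_1$. In particular $v\notin T_a$.

If $a$ and $v$ are adjacent in $G$, then $v\in R(a,T_a)$. Otherwise they have a common child $c$ that is an ancestor of $\{v,w\}$, and hence of $w$. We have $c\in R(a,T_a)\setminus T_a$. A directed path from $c$ to $w$ passes through $B_1\setminus Y\subseteq T_a$, so Theorem 1(b) again gives $v\in R(a,T_a)$. Hence item 3 does not include $v$.

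Finally, let $\Gamma$ be $\Gamma_0$ together with $N_A[c]$ for all $c\in\Gamma_0\cap A$. By (3), $\Gamma\subseteq B_4$. A vertex of $B_1\setminus N_G[Y]$ is a parent of some $c\in N_G[Y]\cap A$, and so lies in $\Gamma$. Q.E.D.

By (3), we now know every edge of $H$ with an endpoint outside $\Gamma$.

### 3.4 Piecewise Learning of the Moral Graph

Testing all pairs in $\Gamma$ could cost a power of $k$ more than (1) allows. Instead, we find the neighbors of a whole connected piece at once.

**Lemma 2.** *Given a nonempty set $P$ that is connected in $H$, we can find a set $P'$ with $N_G[P]\subseteq P'\subseteq N_H[P]$, using at most $(\Delta+2)|\Gamma|+2|P|^2$ tests.*

*Proof.* First $H$-test all pairs in $P$. Starting from $P$, delete single vertices for as long as possible while keeping a nonempty connected set $L_0$ with $P\subseteq N_H[L_0]$. Fix $b\in L_0$, and write $R_L=R(b,V\setminus L)$ for $L_0\subseteq L\subseteq P$. By Theorem 1(d), $R_L\subseteq N_H[L]$.

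We claim that $R_{L_0}=N_H[L_0]$. If $L_0=\{b\}$, this is the $H$-test. Otherwise $L_0$ contains no sink of $G$. Indeed, the $H$-neighbors of a sink form a clique, so the sink could have been deleted. Every vertex of $L_0$ therefore has a descendant outside $L_0$. By Theorem 1(a)–(c), if $a\in L_0\cap R_{L_0}$, then its parents, its children, and its children's parents all lie in $R_{L_0}$. The claim follows because $L_0$ is connected.

Color $P\setminus L_0$ with at most $\Delta+1$ colors so that no color class contains an edge of $H$. For each class $I$, start with $L=L_0$ and consider the members $u$ of $I$ in turn. Add $u$ to $L$ if $P\subseteq R_{L+u}$, and reject it otherwise. Call the result $L_I$. We have $P\subseteq R_L$ throughout, and have used at most $2|P|^2$ tests so far.

We show that $R_{L_0}$ and the sets $R_{L_I}$ cover $N_G[P]$. It is enough to consider a $G$-neighbor $v\notin N_H[L_0]$ of some $u\in I$. Note that $v\notin P$.

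Suppose that $u$ was rejected at stage $L$. Then some $(V\setminus L)$-open walk from $b$ ends at a vertex of $P\setminus R_{L+u}$, so $u$ occurs on it as a collider. The preceding vertex is a parent of $u$ lying in $L$. It is not in $I$, so it is in $L_0$. All parents of $u$ are then in $N_H[L_0]$, so $v$ is a child of $u$. Replace each occurrence of $\to u\leftarrow$ on the walk by $\to u\to v\leftarrow u\leftarrow$. The result is $(V\setminus(L+u))$-open, a contradiction.

So $u\in L_I\cap R_{L_I}$. If $v$ is a child of $u$, then $v\in R_{L_I}$ by Theorem 1(a). If $v$ is a parent of $u$, then $u$ has no parent in $L_0$, and hence none in $L_I$. The last edge of an open walk from $b$ to $u$ must then point out of $u$, so the walk extends to $v$.

Now test each member of $\Gamma$ for membership in these at most $\Delta+2$ sets. Let $P'$ consist of $P$, the members found, and the already known $H$-neighbors of $P$ outside $\Gamma$. Q.E.D.

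We call this operation *expanding* $P$. Its result is connected in $H$, so it can be repeated.

**Proposition 1.** *We can find $H$ in polynomial time with at most $11y(x+y)+k^{O(1)}y$ new tests.*

*Proof.* Put $s=(\Delta+1)^5$, and call a connected set *large* if it has at least $s$ vertices. A large set can be partitioned into connected *pieces* of sizes between $s$ and $(\Delta+1)s$. To do so, root a spanning tree, repeatedly cut off a lowest subtree with at least $s$ vertices, and attach any remainder to the last piece cut. We proceed as follows.

1. Find $\Gamma$. Then $H$-test each member of $Y$ against the rest of $X\cup Y$.
2. Partition the large components of $H[Y]$ into pieces. Expand each piece $P$ three times in succession, and $H$-test all pairs in the result. This reveals $N_H[P]$, and every $G$-edge with an endpoint in $N_H[P]$ is found as an edge of $H$.
3. For each $a\in A\cap\Gamma$ that is $H$-adjacent to no piece, $H$-test $a$ against $N_A[a]$. By Theorem 1(d), $|N_A[a]|\le(\Delta+1)(1+\Delta s)$. Every $G$-edge within $A$, and every $G$-edge meeting $X$, has now been found.
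4. $H$-test each pair in $X\cap\Gamma$ with a known common neighbor. This covers the pairs with a common child, so $H[X\cup Y]$ is now known.
5. Partition the large components of $H[X\cup Y]$ into pieces. Expand once each piece that meets $Y$, and $H$-test all pairs in the result. For each $w\in Y$ in no large component, $H$-test $w$ against $C_w$. By Theorem 1(d), $|C_w|\le(\Delta+1)s$. Every $G$-edge has now been found.
6. $H$-test each pair in $\Gamma$ with a known common neighbor. This completes $H$.

Step 1 uses at most $3y(x+y)$ new tests. There are at most $4(x+y)/s$ expansions, and $(\Delta+2)|\Gamma|\le2sy$, so the first term of Lemma 2 contributes at most $8y(x+y)$. There are also at most $4y$ expansions, all on sets of size $k^{O(1)}$, and $|\Gamma|\le k^{O(1)}y$. So the remaining tests number at most $k^{O(1)}y$. Q.E.D.

## 4 Optimal Learning through Prior Learning

### 4.1 The LER Algorithm

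It remains to pass from $H$ to the pattern of $G$. Following MARVEL [7], we eliminate one variable at a time. MARVEL verifies that each elimination creates no edges, which can take on the order of $k^22^k$ tests per variable. We use a cheaper check, allow some eliminations to create edges, and remove those edges afterwards.

Write $k=6h$. Given a vertex $v$ with neighbor set $K$, distinct $a,b\in K$, and $D\subseteq K\setminus\{a,b\}$, let $J(a,b,D)$ be the statement
$$a\perp b\mid (K+v)\setminus(D\cup\{a,b\}).$$

**LER (Locate, Eliminate, Repair) Algorithm**

*Inputs:* the patterns over $S_1,\dots,S_r$, the bound $k$, and the oracle.

*Output:* the pattern of $G$.

1. Find $H$ by Proposition 1. Set $W=V$ and $H_W=H$.
2. While $W$ is nonempty, consider the vertices $v$ whose neighbors in $H_W$ form a clique $K$ with $|K|\le k$. Examine them until one passes both checks below. A vertex fails, and its examination stops, at the first independence found.

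   (i) For each $u\in K$, taking members of $Y$ first, test $v\perp u\mid S$ for all $S\subseteq K-u$.

   (ii) Test every $J(a,b,D)$ with $|D|\le2h$. If $|K|\le5h$, test every $J(a,b,D)$.

   Record $(v,K)$ for the vertex that passes. For each pair $a,b\in K$, let $Z$ be the set of $H_W$-neighbors of $a$ other than $v$ and $b$, and mark the pair if $a\perp b\mid Z$. Then delete $v$ from $W$, and delete $v$ and the marked edges from $H_W$.
3. Start with an empty undirected graph $F$, and process the records $(v,K)$ in reverse order. Let $U$ be the set of members of $K$ that are adjacent in $F$ to all other members of $K$. Test every $J(a,b,D)$ with $D\subseteq U$, and delete the edge $a-b$ from $F$ if one holds. Then add $v$ to $F$, joined to $K$.
4. Orient $F$ using the separating sets found and Meek's rules [5].

Check (i) is the neighbor test of Margaritis and Thrun [4]. Check (ii) is a truncation of a MARVEL test, and the update of $H_W$ is also MARVEL's.

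For the analysis, fix a topological order $<$ of $G$. The next lemma concerns a case of node removal (compare [11]) in which no independence is lost.

**Lemma 3.** *Let $G_W$ be a DAG on $W$ that respects $<$. Let $v$ have parents $P$ and children $C$, and suppose that all parents of vertices in $C$ lie in $(P\cup C)+v$. Form $G'$ by deleting $v$ and adding every missing edge $a\to c$ with $a\in P\cup C$, $c\in C$ and $a<c$. Then $G'$ and $G_W$ entail the same independencies on $W-v$.*

*Proof.* Let $Q\subseteq W-v$ be the variables of a test, and let $E$ and $E'$ be their ancestors in $G_W$ and $G'$. Vertices outside $C+v$ have the same parents in both graphs. If $E$ avoids $C$, then it avoids $v$, and the two ancestral subgraphs coincide.

Otherwise put $C_1=E\cap C$ and $C_2=\{c\in C:c\le\max C_1\}$. Then $E\supseteq P+v$ and $E'=(E-v)\cup C_2$. The families of the vertices in $E\setminus(C+v)$ are common to both ancestral subgraphs, and they avoid $(C_2\setminus C_1)+v$. In the first moral graph, the remaining families give a graph on $(P\cup C_1)+v$ in which $v$ is adjacent to every other vertex. In the second, they give the complete graph on $P\cup C_2$.

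In either graph, then, these families let a path pass between any two vertices of $P\cup C_1$ without meeting $Q$ in between. They give no other connections between vertices of $E-v$. Since $Q$ avoids $(C_2\setminus C_1)+v$, the moral criterion gives the same answer in both. Q.E.D.

We call the added edges *fill edges*. A vertex is *altered* once a fill edge into it has been added.

**Lemma 4.** *At every stage of Step 2, $H_W$ is the moral graph of a DAG $G_W$, obtained from $G$ by repeated use of Lemma 3, to which the marginal on $W$ is Markov and faithful. An elimination that adds a fill edge has $|K|>5h$ and $|C|>2h$. Every altered vertex has fewer than $4h$ parents. The algorithm terminates and is correct.*

*Proof.* We argue by induction, starting with $G_V=G$. Unaltered vertices have only original parents, so every vertex of $G_W$ has at most $k$ parents. For a sink $v$ of $G_W$, the set $K$ is its set of parents. Such a vertex passes (i). It also passes (ii), where each test conditions on the common child $v$. So some vertex passes.

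Let $v$ be any vertex examined, and suppose that $u\in K$ is not adjacent to $v$ in $G_W$. A common child cannot be an ancestor of $u$ or $v$, so the two are nonadjacent in the moral graph of their ancestors. The neighbors of $v$ in that graph form a subset of $K-u$ that separates them. Thus check (i) fails when it reaches $u$.

For a passing vertex, therefore, $K=P\cup C$, and Lemma 3 applies. Since $K$ is a clique of $H_W$, the moral graph of $G'$ arises from $H_W$ by deleting $v$ and possibly some edges within $K$. The set $Z$ contains every neighbor of $a$ in the new moral graph except possibly $b$, and in particular every common child of $a$ and $b$. So $Z$ separates $a$ from $b$ exactly when their edge should be deleted.

Suppose that $a\to c$ is a fill edge added at this step, and let $D_c=\{c'\in C:c'>c\}$. The conditioning set of $J(a,c,D_c)$ contains all parents of $c$ in $G_W$. Its members, and $a$, all precede $c$. By the Markov condition,
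$$J(a,c,D_c)\ \text{holds}.\tag{4}$$
Since $v$ passed (ii), we have $|K|>5h$ and $|D_c|>2h$. In $G'$, the vertex $c$ has $|K|-|D_c|-1<4h$ parents. It can gain parents later only through further fill edges, when the same bound applies again. This completes the induction.

In Step 3, suppose that $F$ is the skeleton of $G'$ when $(v,K)$ is processed. Then $C\subseteq U$, so by (4) every fill edge of this elimination is deleted. No edge of $G_W$ is deleted, by faithfulness. So $F$ becomes the skeleton of $G_W$, and finally that of $G$. We also have a separating set for every nonadjacent pair. It comes either from a deletion or from the fact that $K$ separates $v$ from $W\setminus(K+v)$. These sets determine the unshielded colliders, and Meek's rules then give the pattern. Q.E.D.

### 4.2 Complexity Analysis

Step 3 is expensive when $U$ is large. We show that this happens only in parts of the original graph that are nearly complete. Call a set *crowded* if it is contained in $N_G[z]$ for at least $h$ different vertices $z$.

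**Lemma 5.** *If the elimination $(v,K)$ adds a fill edge, or if $|U|>5h$ when it is processed in Step 3, then $K+v$ is crowded.*

*Proof.* Let $G^+$ be the graph on $K+v$ whose edges are those of $G_W$ and those of $G'$. Call $z\in K$ *good* if it is adjacent in $G^+$ to every other vertex, and every $t\in K+v$ with $t\ge z$ has at least $4h$ parents in $K$ in the graph $G^+$.

By Lemma 4, each such $t$ is unaltered. (Apply the lemma to $G'$ if $t\ne v$, and to $G_W$ if $t=v$.) So all edges of $G^+$ into $t$ belong to $G$. Every edge at $z$ points into some $t\ge z$. Hence $K+v\subseteq N_G[z]$ for each good $z$, and it suffices to find $h$ good vertices.

If $|U|>5h$, take any $z\in U$ other than the first $4h$ members of $U$. Those first members are parents of every $t\ge z$, so $z$ is good.

If a fill edge is added, then $|K|>5h$ and $|P|=|K|-|C|<4h$. Since $P$ precedes $v$ and $v$ precedes $C$, any $z\in K$ other than the first $4h$ members of $K$ lies in $C$, and so does every $t\ge z$ in $K+v$. Members of $C$ are adjacent in $G^+$ to all other vertices, so $z$ is good. Q.E.D.

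**Theorem 2.** *Let $1\le k\le n-1$, and put $\nu=\min\{ky,n\}$.*

*(a) For every DAG of degree at most $k$, the LER algorithm finds the pattern with $O(p+k2^k\nu)$ new tests, in time $2^kn^{O(1)}$. The implied constants are absolute.*

*(b) Every deterministic algorithm that is correct for all such DAGs needs at least $\max\{p,\ k2^k\nu/64\}$ new tests in the worst case. A randomized algorithm that is correct with probability at least $2/3$ on each such DAG needs at least a third as many in expectation.*

*Proof of (a).* By Proposition 1 and (2), Step 1 uses $O(p)+k^{O(1)}y$ new tests. We divide the other new tests into three groups. Recall that each involves a member of $Y$. Also, $H_W$ only loses edges, so the sets $K$ with which a given $v$ is examined form a decreasing chain. Its first member, $K_v$, has at most $k$ elements.

*Cheap tests.* A new test in the update of $H_W$ has $a\in B_1$ and $b,v\in N_H[a]$, so there are at most $k^{O(1)}y$ of them. A new test in check (ii) or in Step 3 has $v\in B_1$. Each such $v$ occurs with at most $k+1$ sets $K$, each having at most $k^2$ pairs. In check (ii), and in Step 3 when $|U|\le5h$, the number of sets $D$ is at most
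$$\max\Big\{2^{5k/6},\ \sum_{j\le k/3}\binom kj\Big\}\le\big(3/2^{2/3}\big)^k<1.9^k,$$
by the entropy bound for binomial sums. This group therefore has at most $k^{O(1)}1.9^ky$ tests.

*Step 3 with $|U|>5h$.* By Lemma 5, the variables of each such test lie in $N_G[z]$ for at least $h$ vertices $z$. If the test is new, all these $z$ lie in $N_G[Y]$, which has at most $2\nu$ members. Each $N_G[z]$ contains the variables of at most $\binom{k+1}{2}2^{k-1}$ tests. By double counting, the number of distinct new tests in this group is at most
$$\frac{2\nu}{h}\binom{k+1}{2}2^{k-1}=O(k2^k\nu).$$

*Check (i).* Let $Y^*$ consist of $Y$ and all vertices adjacent to a member of $Y$ in some $G_W$. By Lemma 5, the endpoints of a fill edge form a crowded pair. For fixed $w$, there are at most $(k+1)^2$ pairs $(z,u)$ with $z\in N_G[w]$ and $u\in N_G[z]$. So $w$ is in at most $(k+1)^2/h=O(k)$ crowded pairs, and $|Y^*|=O(\nu)$. Each $v\in Y^*$ accounts for at most $k2^{k-1}$ tests in check (i), since $u$ and $S$ are always drawn from $K_v$.

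Now let $v\notin Y^*$. If $K$ avoids $Y$, the tests are free. Otherwise the first $u$ examined lies in $Y$ and is not adjacent to $v$, so the examination ends with that $u$. The number of pairs $(v,u)$ with $u\in K_v\cap Y$ is at most $\min\{k^2y,kn\}=k\nu$, and each accounts for at most $2^{k-1}$ tests.

Since $k^{O(1)}1.9^k=O(2^k)$ and $y\le\nu$, the total is $O(p+k2^k\nu)$. The only steps that are not polynomial are enumerations of subsets of $K$, which gives the running time.

*Proof of (b).* Suppose that we have a DAG $G_0$ and $\ell$ alternatives. Suppose also that the sets of tests on which the alternatives disagree with $G_0$ are nonempty, pairwise disjoint, and contain only new tests. Then all these graphs give the same input patterns. When run on $G_0$, a correct deterministic algorithm must ask a test from each set, since otherwise it gives the same output on that alternative. A randomized algorithm must do so with probability at least $1/3$ for each set. This gives lower bounds of $\ell$ and $\ell/3$.

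First let $G_0$ be empty, and let each alternative have one edge, joining a split pair. This gives $\ell=p$.

For the second bound we adapt the clique construction of [7] (see also [16]). Take a maximal collection of disjoint split pairs. The unmatched vertices of $X\cup Y$ lie in one module, so there are at most $x$ of them. Hence there are at least $y/2$ pairs. Put $q=\min\{\lceil y/2\rceil,\lfloor n/(k+1)\rfloor\}$, so that $kq\ge\nu/4$. Extend $q$ of the pairs to disjoint blocks of size $k+1$. Let $G_0$ be complete on each block, with no other edges.

Choose a block $Q$, a pair $\{a,b\}\subseteq Q$, and a set $S\subseteq Q\setminus\{a,b\}$ such that $S\cup\{a,b\}$ contains the block's chosen split pair. Reorient $Q$ in the order $S$, $a$, $b$, followed by the rest, and delete the edge between $a$ and $b$. Members of $S$ are now common parents of $a$ and $b$, and the remaining vertices of $Q$ are common children. So this alternative disagrees with $G_0$ exactly on the tests $a\perp b\mid T$ with $T\cap Q=S$. These tests are all new, and different choices give disjoint sets of tests. Each pair $\{a,b\}$ allows at least $2^{k-3}$ choices of $S$, so
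$$\ell\ge q\binom{k+1}{2}2^{k-3}\ge k2^k\nu/64.$$
Q.E.D.

The bound in (a) on the number of tests can also be achieved without knowing $k$. The value of $k$ affects termination and cost, but any completed run gives the correct output. So we can try budgets $1,2,4,\dots$, each time using the largest $k$ whose bound fits the budget, and abandoning any run that stalls or overspends.

The bound on degree cannot be weakened to a bound on the number of parents. Under that weaker assumption, prior learning saves at most a constant factor in the worst case.

**Proposition 2.** *Let $4\le d\le n/2$. For DAGs of in-degree at most $d$, the optimal worst-case number of new tests is $\Theta(n^2+nd^22^d)$, whatever the sizes of the core and modules.*

*Proof.* MARVEL gives the upper bound without using the inputs [7]. For the lower bound, join the members of one split pair, and make both of them parents of all other vertices. Every independence now conditions on both, so the input patterns are complete. Given both, the independencies are those of the graph on the other $n-2$ vertices, which may have in-degree $d-2$. We apply the argument of Theorem 2(b) to that graph.

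Single edges give $\binom{n-2}{2}$ alternatives to the empty graph. Next let $G_0$ be complete on a set $B$ of size $d-2$, and let each of the other $n-d$ vertices be a sink with parent set $B$. Choose one such vertex $v$, a pair $\{a,b\}\subseteq B$, and $S\subseteq B\setminus\{a,b\}$. Reorient $B+v$ in the order $v$, $S$, $a$, $b$, followed by the rest, and delete the edge between $a$ and $b$.

In both graphs, two vertices outside $B$ are independent exactly when the conditioning set contains $B$. So the only disagreement is the test $a\perp b\mid S+v$. This gives $(n-d)\binom{d-2}{2}2^{d-4}=\Omega(nd^22^d)$ alternatives. Q.E.D.

## 5 Conclusion

Theorem 2 answers, up to a constant factor, the question of worst-case optimality raised in [1]. The cost of integration has two parts. One is a constant number of tests for each pair of variables never measured together. The other is an exponential search, needed only near the variables missing from the largest dataset. Both stay bounded as the core grows.

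The result counts calls to an exact oracle. Our constants are large, and Section 3 uses much larger conditioning sets than the SLPR bound allows for, so we make no claim about performance on finite samples. The optimal cost with small conditioning sets is not settled here. Neither is the cost for arbitrary arrangements of overlaps, or without causal sufficiency.

## References

1. Danks, David. 2002. "Learning the Causal Structure of Overlapping Variable Sets." In *Discovery Science: Proceedings of the 5th International Conference*. Springer.
2. Franquesa Monés, Marc, Jiaqi Zhang, and Caroline Uhler. 2026. "On the Number of Conditional Independence Tests in Constraint-based Causal Discovery." arXiv:2603.21844.
3. Lauritzen, Steffen L. 1996. *Graphical Models*. Oxford University Press.
4. Margaritis, Dimitris, and Sebastian Thrun. 1999. "Bayesian Network Induction via Local Neighborhoods." In *Advances in Neural Information Processing Systems 12*.
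5. Meek, Christopher. 1995. "Causal Inference and Causal Explanation with Background Knowledge." In *Proceedings of UAI-1995*.
6. Meek, Christopher. 1995. "Strong Completeness and Faithfulness in Bayesian Networks." In *Proceedings of UAI-1995*.
7. Mokhtarian, Ehsan, Sina Akbari, AmirEmad Ghassami, and Negar Kiyavash. 2021. "A Recursive Markov Boundary-Based Approach to Causal Structure Learning." In *KDD Workshop on Causal Discovery*. arXiv:2010.04992.
8. Mokhtarian, Ehsan, Sepehr Elahi, Sina Akbari, and Negar Kiyavash. 2024. "Recursive Causal Discovery." arXiv:2403.09300.
9. Nair, Praveen, Payal Bhandari, Mohammadsajad Abavisani, Sergey Plis, and David Danks. 2024. "ION-C: Integration of Overlapping Networks via Constraints." arXiv:2411.04243.
10. Pellet, Jean-Philippe, and André Elisseeff. 2008. "Using Markov Blankets for Causal Structure Learning." *Journal of Machine Learning Research*, 9.
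11. Shachter, Ross D. 1986. "Evaluating Influence Diagrams." *Operations Research*, 34.
12. Shachter, Ross D. 1998. "Bayes-Ball: The Rational Pastime." In *Proceedings of UAI-1998*.
13. Spirtes, Peter, Clark Glymour, and Richard Scheines. 2000. *Causation, Prediction, and Search*. 2nd edition. MIT Press.
14. Tillman, Robert E., David Danks, and Clark Glymour. 2008. "Integrating Locally Learned Causal Structures with Overlapping Variables." In *Advances in Neural Information Processing Systems 21*.
15. Triantafillou, Sofia, and Ioannis Tsamardinos. 2015. "Constraint-based Causal Discovery from Multiple Interventions over Overlapping Variable Sets." *Journal of Machine Learning Research*, 16.
16. Zhang, Jiaqi, Kirankumar Shiragur, and Caroline Uhler. 2024. "Membership Testing in Markov Equivalence Classes via Independence Query Oracles." arXiv:2403.05759.
17. Zhang, Jiji. 2008. "On the Completeness of Orientation Rules for Causal Discovery in the Presence of Latent Confounders and Selection Bias." *Artificial Intelligence*, 172.
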